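# Repeated Clipper: The Buffer Needed to Be Sure of Beating 1/2 on a Stream

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large a buffer a one-pass submodular maximization algorithm needs on a *typical* order if its approximation factor must hold on *every* order. The answer is a staircase of powers of the stream length $n$. For each $p\ge1$, we give a deterministic algorithm that stores $O_{p,\epsilon}(k(n/k)^{1/(p+1)})$ elements in expectation on a random order and always achieves an explicit factor $\alpha_p-\epsilon$. Here $k$ is the summary size, $\alpha_1=2-\sqrt2$, $\alpha_2\approx0.5487$, and every $\alpha_p$ exceeds $1/2$. Conversely, for large $k$, any factor above $p+1-\sqrt{p(p+1)}$ needs $\Omega_p(n^{1/p}/k)$ elements, even if the algorithm may abstain on half of the orders. The two factors agree for $p=1$ and always differ by less than $0.002$. Being sure of $1/2+\epsilon$ therefore takes memory $n^{(8+o(1))\epsilon}$. For matroid constraints, we show that the thresholds are exactly the $\alpha_p$.

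## 1 Introduction

Summarization replaces a large collection $V$ by a few representative elements. The quality of a summary is often measured by a normalized monotone submodular function $f$. This means that $f(\emptyset)=0$ and that the gain $f(v|A)=f(A\cup v)-f(A)$ is nonnegative and nonincreasing in $A$. The problem is

$$\max_{S\subseteq V,\ |S|\le k}f(S),$$

and $S^*$ denotes an optimal set. Offline, the greedy algorithm achieves the factor $1-1/e$ [2].

On a stream, the $n$ elements arrive one at a time. We use the element-store model of [5]. At each step, the algorithm may evaluate $f$ on any subset of the elements it holds, including the new one, and may then discard elements. A discarded element cannot be queried or output. The *memory* of a run is the largest number of elements held at one step. Time and side information are unrestricted. The algorithm knows $k$ and, unless stated otherwise, $n$. It does not know $f(S^*)$.

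Zhou and Bilmes [1] proposed stream clipper, which keeps borderline elements in a buffer and reconsiders them at the end. In its naïve version, both the guarantee and the buffer size depend on the order. They give conditions under which a particular run beats $1/2$. This raises a question: can an algorithm with a small buffer ever *know* that it has beaten $1/2$, on a typical order?

Call an algorithm **$\alpha$-certifying** if, for every $f$ and every order, with probability one it either abstains or returns a feasible $S$ with $f(S)\ge\alpha f(S^*)$. Call it **$\alpha$-sure** if it also never abstains. Its **expected memory** is averaged over a uniformly random order and its own coins, for the worst $f$. We study the least expected memory of an $\alpha$-sure algorithm.

### 1.1 Related Work

Thresholding achieves $1/2-\epsilon$ on every order with $O(k/\epsilon)$ elements [3, 4]. With memory exponential in $k$, one can achieve $k/(2k-1)-\epsilon$, and $1/2-\epsilon$ for matroids [5]. For matroids with $k\,\mathrm{polylog}\,n$ bits, the optimal factor is about $0.3178$ [7]. The factor $1/2+\epsilon$ needs memory $\Omega(\epsilon n/k^3)$ on the worst order [6]. That bound does not restrict the memory used on typical orders.

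On a random order, the *expected* factor can exceed $1/2$ [8]. For large $k$ it reaches $1-1/e-\epsilon$ with $O(k/\epsilon)$ elements [9, 10]. See [11] for matroids. These guarantees do not tell the user whether the current run was good. We know of no earlier $\alpha$-sure algorithm with sublinear expected memory for a constant $\alpha>1/2$ and all $k$. Asking for soundness on all inputs and success on random ones is in the spirit of testable learning [19].

The constant $2-\sqrt2$ appears for randomized core-sets [12] and in the adversarial-order lower bound of Huang et al. [5]. Our hard instances use their idea of red elements hidden among blue ones, with several layers as in [5, 6]. The work closest to our algorithm is that of Fu, Zhang and Tao [14], who build on [13]. They construct a solution that stays $(2-\sqrt2)$-approximate under an unknown future addition, and one of their constructions integrates gradients of the same extension that we use. The case $q=1$ of our Lemma 2 is essentially their guarantee. What is new in that lemma is that it can be applied any number of times while the factor stays above $1/2$.

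Our potentials are non-oblivious in the sense of Filmus and Ward [15]. Filtering against a sample follows sample-and-prune [16], and our memory analysis is the sampling argument of Clarkson [17] and Gärtner and Welzl [18].

### 1.2 Our Approach

When the buffer fills, we *clip* it. We keep a few fractional solutions, and from then on reject every element that improves none of them. Each clip lowers the guarantee by a fixed amount, whatever the order. On a random order, it also removes all but an $O_{p,\epsilon}(k/b)$ fraction of the remaining stream, where $b$ is the buffer size.

Let $N_0=0$, and define positive numbers $N_q$ for $q\ge1$ by the first equation below. Set

$$N_q-\frac1{N_q}=N_{q-1}+2,\qquad \alpha_q=\frac{N_q+1}{2N_q+1},\qquad \gamma_q=q+1-\sqrt{q(q+1)}. \tag{1}$$

After $p$ clips the guarantee is $\alpha_p-\epsilon$. For large fixed $k$, our results are as follows.

| $p$ | Expected memory | Factor achieved, $\alpha_p$ | Limit with memory $o(n^{1/p})$, $\gamma_p$ |
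|---|---|---|---|
| 1 | $O(n^{1/2})$ | 0.5858 | 0.5858 |
| 2 | $O(n^{1/3})$ | 0.5487 | 0.5505 |
| 3 | $O(n^{1/4})$ | 0.5344 | 0.5359 |
| 4 | $O(n^{1/5})$ | 0.5266 | 0.5279 |
| large | $O(n^{1/(p+1)})$ | $\frac12+\frac{1-o(1)}{8p}$ | $\frac12+\frac{1-o(1)}{8p}$ |

The lower bound uses types of elements with geometrically decreasing frequencies. A random order introduces these types one after another, as an adversary would. A small buffer must discard many elements of each type before the next type appears, and it cannot rule out that those elements were optimal.

## 2 Repeated Clipper

We describe one clip, then the full algorithm, and then its bounds. Proofs are in the appendices.

For $x\in\mathbb R_{\ge0}^V$, write $|x|=\sum_vx_v$. Let $R(x)$ contain each $v$ independently with probability $1-e^{-x_v}$, and define

$$F_P(x)=\mathbb E f(R(x)\cup P),\qquad F=F_\emptyset .$$

We write $\mathbf e_v$ for a unit vector and $[m]=\{1,\dots,m\}$.

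### 2.1 A Single Clip

Suppose that $q\ge1$ clips remain, including this one. Put $N=N_q\ge1+\sqrt2$ and

$$T=N-1,\qquad a=\frac N{N+1},\qquad c=\frac1{(N+1)(N-2)}.$$

Let $w$ equal $a$ on $[0,1]$ and $c$ on $(1,T]$. This is a probability density. Given a fractional solution $x$ from earlier clips, we score an addition $y\ge0$ by

$$\Psi_{q,x}(y)=\int_0^Tw(t)\,\frac{F(x+ty)-F(x)}{t}\,dt .$$

A clip maximizes this potential over vectors $y$ of a prescribed mass that are supported on the buffer and have entries in $\frac1m\mathbb Z_{\ge0}$. The maximizer will stand in for the optimal elements that this clip rejects.

### 2.2 Repeated Clips

We do not know how many optimal elements each clip rejects, so we try all masses on a grid. A *branch* of clip $j$ is a sequence $\ell\in[m]^j$, and $\ell^-$ denotes $\ell$ without its last entry. Write $\Psi_\ell=\Psi_{p-j+1,\,x_{\ell^-}}$. Let $\mathcal Y_\ell(B)$ be the set of vectors supported on $B$ with entries in $\frac1m\mathbb Z_{\ge0}$ and mass $\ell_jk/m$.

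Clip $j$ computes a vector $y_\ell$ for each of its branches. We say that it **rejects** $v$ if

$$\Psi_\ell\Big(y_\ell+\frac{\mathbf e_v-\mathbf e_u}{m}\Big)\le\Psi_\ell(y_\ell)\quad\text{for all }\ell\in[m]^j\text{ and }u\in\operatorname{supp}y_\ell. \tag{2}$$

> **Algorithm 1:** `repeated_clipper`
>
> **Input:** $(v_1,\dots,v_n)$, $k$, $p$, $m$, $b$
>
> **Initialize:** $C\leftarrow\emptyset$, $B\leftarrow\emptyset$, $J\leftarrow0$, $x_{()}\leftarrow0$
>
> 1. **for** $i\leftarrow1$ **to** $n$
> 2. &emsp;**if** none of clips $1,\dots,J$ rejects $v_i$ **then** $B\leftarrow B\cup v_i$
> 3. &emsp;**if** $|B|=b$ and $J<p$ **then**
> 4. &emsp;&emsp;$J\leftarrow J+1$
> 5. &emsp;&emsp;**for** each $\ell\in[m]^J$
> 6. &emsp;&emsp;&emsp;$y_\ell\leftarrow\arg\max_{y\in\mathcal Y_\ell(B)}\Psi_\ell(y)$
> 7. &emsp;&emsp;&emsp;$x_\ell\leftarrow x_{\ell^-}+y_\ell$, $\;C\leftarrow C\cup\operatorname{supp}y_\ell$
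> 8. &emsp;&emsp;$B\leftarrow\emptyset$
> 9. **return** a best feasible subset $S$ of $C\cup B$

Ties are broken using a fixed ordering of the element labels. Test (2) evaluates $f$ only on subsets of $C\cup v$. By Line 6, every element in the buffer at clip $j$ satisfies (2), so every discarded element is rejected by some clip. After $p$ clips, the buffer keeps all surviving elements. An unlucky order therefore affects the memory and leaves the guarantee intact.

### 2.3 Approximation Bound

The first lemma turns (2) into a comparison of derivatives. Put $\lambda_q=e^{2(N_q-1)/m}$. The slack terms $\delta$ and $\eta$ below are used only for matroids.

**Lemma 1.** Let $\Psi=\Psi_{q,x}$, $y\ge0$ and $\delta\ge0$. If $y_u\ge1/m$ and $\Psi(y+(\mathbf e_v-\mathbf e_u)/m)\le\Psi(y)+\delta$, then

$$\partial_v\Psi(y)\le\lambda_q\big(\partial_u\Psi(y)+m\delta\big).$$

If $\Psi(y+\mathbf e_v/m)\le\Psi(y)+\delta$, then $\partial_v\Psi(y)\le\lambda_qm\delta$.

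We track a convex combination of two values of the fractional solution. One includes the set $P$ of optimal elements not yet replaced, and the other does not:

$$\Phi_q(x,P)=\alpha_qF_P(x)+(1-\alpha_q)F(x).$$

The next lemma shows that a clip can replace a set $A$ of optimal elements by $y$, if some weight moves from the second term to the first.

**Lemma 2.** Let $\Psi=\Psi_{q,x}$, $y\ge0$, $\lambda\ge1$ and $\eta\ge0$. If

$$\sum_{o\in A}\partial_o\Psi(y)\le\lambda\big(\langle y,\nabla\Psi(y)\rangle+\eta\big), \tag{3}$$

then for every $P\subseteq V$,

$$\Phi_q(x,A\cup P)\le\lambda\big(\Phi_{q-1}(x+y,P)+\eta\big).$$

**Theorem 1.** Let $p\ge1$ and $\epsilon>0$, and take

$$m=\lceil5p^2/\epsilon\rceil,\qquad b=\big\lceil m^pk\,(n/k)^{1/(p+1)}\big\rceil .$$

Then Algorithm 1 is $(\alpha_p-\epsilon)$-sure, and its expected memory is at most $(p+3)b$.

**Remarks:** To enforce a hard memory limit, abstain when the memory would exceed $(p+3)b/\delta$. By Markov's inequality, this happens on at most a $\delta$ fraction of the orders. Lines 6 and 9 are exhaustive searches, so our implementation takes polynomial time only for fixed $k$, $p$ and $\epsilon$.

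## 3 Hardness

The following bound holds for all algorithms, including randomized ones.

**Theorem 2.** Let $p\ge1$, $K=\lfloor2(k-1)/(p(p+1))\rfloor\ge1$ and $\alpha>\gamma_p+1/K$. For every $n\ge2^p$, there is a normalized monotone submodular $f$ on $n$ elements with the following property. For every $\alpha$-certifying algorithm and every integer $b\ge1$, on a random order,

$$\Pr[\text{it returns a set and its memory is at most }b]\le\frac{pkb}{\lfloor n^{1/p}\rfloor}.$$

In particular, every $\alpha$-sure algorithm has expected memory at least $\lfloor n^{1/p}\rfloor/(4pk)$.

**Remarks:** This limits every data-dependent guarantee that can be computed during the run. An algorithm that reports a valid upper bound $\overline{\mathrm{OPT}}$ on $f(S^*)$ becomes $\alpha$-certifying by abstaining when $f(S)<\alpha\,\overline{\mathrm{OPT}}$. So for large fixed $k$, memory $n^{o(1)}$ cannot certify any constant above $1/2$ on a constant fraction of the orders. Memory $O(k/\epsilon)$ already gives $1-1/e-\epsilon$ on average [10].

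Let $\mu(\alpha)$ be the infimum of the exponents $\theta$ such that, for every fixed $k$, some $\alpha$-sure algorithm has expected memory $O(n^\theta)$.

**Corollary 1.** If $p\ge0$ and $\gamma_{p+1}<\alpha<\alpha_p$, then for every sufficiently large fixed $k$, the least expected memory of an $\alpha$-sure algorithm is $\Theta(n^{1/(p+1)})$. Moreover, $\gamma_p-\alpha_p<0.002$ for all $p$, and as $\epsilon\to0$,

$$\mu(1/2+\epsilon)=8\epsilon+O\big(\epsilon^2\log(1/\epsilon)\big).$$

For example, the answer is $\Theta(n)$ above $2-\sqrt2$, and $\Theta(\sqrt n)$ between $3-\sqrt6$ and $2-\sqrt2$.

In [1], a summary may be requested at any time. Algorithm 1 uses $n$ to choose $b$, and some information of this kind is necessary.

**Corollary 2.** For every $\alpha>1/2$ and every sufficiently large fixed $k$, no $\alpha$-sure algorithm that is given no information about $n$ has expected memory $o(n)$.

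For a matroid constraint of rank $k$, with an independence oracle on the held elements, the thresholds match exactly.

**Theorem 3.** Let $p\ge1$.

1. If $\alpha<\alpha_p$, there is a deterministic $\alpha$-sure algorithm for all matroids with expected memory $O_{k,p,\alpha}(n^{1/(p+1)})$.
2. If $\alpha>\alpha_p$, then for every sufficiently large $K$, the conclusions of Theorem 2 hold under a partition matroid of rank at most $k=pK+1$.

Hence, for matroids, $\mu(\alpha)=1/(p+1)$ whenever $p\ge0$ and $\alpha_{p+1}<\alpha<\alpha_p$.

## 4 Conclusion

A factor above $1/2$ can be guaranteed on every order with a buffer that is sublinear on typical orders. That buffer must be polynomial in $n$. We determined its exponent for matroids, except at the breakpoints. For a cardinality constraint, we determined it on explicit intervals and asymptotically near $1/2$.

Three questions remain open: the exact cardinality threshold in $[\alpha_p,\gamma_p]$ for $p\ge2$, the optimal dependence of the memory on $k$, and whether the same factors can be achieved in time polynomial in $k$.

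## Appendix A. Proofs of Lemmas 1 and 2

Conditioning on whether $v\in R(z)$ gives

$$\partial_vF_P(z)=\mathbb Ef(v\,|\,R(z)\cup P),\qquad \partial_vF(z+s\mathbf e_v)=e^{-s}\partial_vF(z).$$

These derivatives are nonnegative and nonincreasing in $z$. Hence $F_P$ is nondecreasing and concave along nonnegative directions. Submodularity also gives

$$F_{A\cup P}(z)\le F_P(z)+\sum_{o\in A}\partial_oF(z). \tag{4}$$

Differentiating the potential gives

$$\partial_v\Psi(y)=\int_0^Tw(t)\,\partial_vF(x+ty)\,dt. \tag{5}$$

**Proof of Lemma 1.** By (5), $\partial_v\Psi$ is nonnegative and nonincreasing, and $\partial_v\Psi(z+s\mathbf e_v)\ge e^{-Ts}\partial_v\Psi(z)$ for $s\ge0$. With $y'=y-\mathbf e_u/m$,

$$\frac{e^{-T/m}}m\partial_v\Psi(y)\le\Psi\Big(y'+\frac{\mathbf e_v}m\Big)-\Psi(y')\le\Psi(y)-\Psi(y')+\delta\le\frac{e^{T/m}}m\partial_u\Psi(y)+\delta .$$

This proves the first claim. The second follows from the first inequality with $y$ in place of $y'$. ∎

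**Proof of Lemma 2.** Let $g(t)=F(x+ty)$, $h(t)=F_P(x+ty)$ and $W=F_{A\cup P}(x)$. Then $0\le g\le h$, and $h$ is concave. Monotonicity and (4) give, for every $t\ge0$,

$$W\le h(t)+\sum_{o\in A}\partial_oF(x+ty).$$

By (5), $\langle y,\nabla\Psi(y)\rangle=\int_0^T wg'$. Integrating against $w$ and using (3), we get

$$W\le\lambda\Big(\int_0^Twh+\int_0^Twg'+\eta\Big).$$

The second integral satisfies

$$\int_0^Twg'=(a-c)g(1)+c\,g(T)-a\,g(0)\le(a-c)g(1)+c\,h(T)-a\,g(0).$$

Consider the measure with density $w$ and an additional atom of mass $c$ at $T$. Its total mass is $1+c$. Its first moment is

$$\frac a2+\frac{c(T^2-1)}2+cT=\frac N{N+1}+c(N-1)=1+c .$$

Its mean is therefore $1$, and Jensen's inequality gives $\int_0^T wh+c\,h(T)\le(1+c)h(1)$. Since $\lambda\ge1$ and $g(0)\ge0$,

$$W+a\,g(0)\le\lambda\big((1+c)h(1)+(a-c)g(1)+\eta\big). \tag{6}$$

Apart from $\eta$, the coefficients on each side sum to $1+a=1/\alpha_q$. Substituting $N_{q-1}=(N^2-2N-1)/N$ in (1) gives

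$$1-\alpha_{q-1}=\frac{N^2-2N-1}{(N-2)(2N+1)}=\frac{a-c}{1+a}. \tag{7}$$

Dividing (6) by $1+a$ proves the lemma. ∎

## Appendix B. Proof of Theorem 1

Let $\bar f(z)$ be the expected value of $f$ on a set containing each $v$ independently with probability $z_v$. We use two facts from [20]. First, $\bar f$ is concave along nonnegative directions. Second, if $z$ lies in the independence polytope of a matroid, then some independent subset of $\operatorname{supp}z$ has value at least $\bar f(z)$.

**Approximation.** Fix any order, and let $J\le p$ be the final number of clips. Let $H=S^*\cap(C\cup B)$ at termination. Partition $S^*\setminus H$ into $O_1,\dots,O_J$ so that clip $j$ rejects every element of $O_j$. Put $P_j=H\cup O_{j+1}\cup\dots\cup O_J$.

Follow the branch $\ell_j=\max\{1,\lceil m|O_j|/k\rceil\}$. Write $x^j,y^j$ for its vectors at clip $j$, and let $x^0=0$. Then

$$|O_j|\le|y^j|\le|O_j|+k/m .$$

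Let $q=p-j+1$ and $\Psi=\Psi_{q,x^{j-1}}$. By (2) and Lemma 1, $\partial_o\Psi(y^j)\le\lambda_q\partial_u\Psi(y^j)$ for all $o\in O_j$ and $u\in\operatorname{supp}y^j$. Average over $u$ with weights $y^j_u/|y^j|$ and sum over $o$. This gives (3) with $A=O_j$ and $\eta=0$. By Lemma 2,

$$\Phi_{p-j+1}(x^{j-1},P_{j-1})\le\lambda_{p-j+1}\Phi_{p-j}(x^j,P_j).$$

We have $\Phi_p(0,S^*)=\alpha_pf(S^*)$ and $\Phi_{p-J}(x^J,H)\le F_H(x^J)$. Therefore

$$\alpha_pf(S^*)\le\lambda_1\cdots\lambda_p\,F_H(x^J).$$

Set $z_v=1$ on $H$ and $z_v=1-e^{-x^J_v}$ elsewhere. Then $\bar f(z)=F_H(x^J)$, $\operatorname{supp}z\subseteq C\cup B$, and $|z|\le k(1+p/m)$. Scaling $z$ down and rounding gives $F_H(x^J)\le(1+p/m)f(S)$.

By (1), $N_q\le5q/2$. Hence

$$(1+p/m)\lambda_1\cdots\lambda_p\le\exp\Big(\frac2m\sum_{q=1}^pN_q\Big)\le e^{5p^2/m}\le e^\epsilon .$$

It follows that $f(S)\ge(\alpha_p-\epsilon)f(S^*)$.

**Memory.** Each clip adds at most $d=m^{p+1}k$ elements to $C$. Let $V_0=V$. Let $V_j$ consist of the elements that arrive after clip $j$ and are rejected by none of the first $j$ clips. Put $V_j=\emptyset$ if clip $j$ never occurs.

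Condition on the stream up to clip $j-1$. This fixes $V_{j-1}$ and the potentials of clip $j$, and $V_{j-1}$ still arrives in uniformly random order. If $|V_{j-1}|\le b$, then $V_j=\emptyset$. Otherwise the buffer $B$ at clip $j$ is a uniform $b$-subset of $V_{j-1}$.

Choose $v$ uniformly from $V_{j-1}\setminus B$ and put $A=B\cup v$. Given $A$, the element $v$ is uniform in $A$. Let $C(A)$ be the set that the clip would keep if its buffer were $A$. Then

$$v\notin C(A)\ \Longrightarrow\ \text{the clip computed from }B\text{ rejects }v. \tag{8}$$

Indeed, if $v\notin C(A)$, each maximum over $\mathcal Y_\ell(A)$ is attained in $\mathcal Y_\ell(B)$. So $y_\ell$ is optimal over $\mathcal Y_\ell(A)$, which implies (2).

Thus $\Pr[v\in V_j]\le d/(b+1)$. By induction and the choice of $b$,

$$\mathbb E|V_p|\le n(d/b)^p\le b.$$

The memory is at most $pd+b+|V_p|+1$. If $n\ge d$, then $b\ge d$, and the expectation is at most $(p+3)b$. If $n<d$, the memory is at most $n\le b$. ∎

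## Appendix C. Proof of Theorem 2

### C.1 Hiding Optimal Elements

A *template* consists of positive integers $\kappa_1,\dots,\kappa_p$ with sum at most $k-1$, and functions $D_1,\dots,D_{p+1}:\mathbb Z_{\ge0}^p\to\mathbb R_{\ge0}$. With $D=\sum_iD_i$, we require two properties.

- **(T1)** Each $D_i$ is nonincreasing, and all its second differences, pure and mixed, are nonnegative.
- **(T2)** For $i\le p$, if $s_{i+1}=\dots=s_p=0$, then $D(s)-D(s+\mathbf e_i)=D_i(s)/\kappa_i$.

Each element has a type in $[p+1]$. Exactly one element, the *key*, has type $p+1$. For $i\le p$, color at most $\kappa_i$ elements of type $i$ red and the others blue.

For a set $X$, let $r_i$ and $s_i$ count its red and blue elements of type $i$. Let $r_{p+1}$ indicate whether it contains the key, and put $\kappa_{p+1}=1$. Define

$$f(X)=D(0)-\sum_{i=1}^{p+1}\Big(1-\frac{r_i}{\kappa_i}\Big)D_i(s).$$

Both factors in each summand are nonnegative, nonincreasing, supermodular set functions. This class is closed under products, so $f$ is normalized, monotone and submodular.

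Let $f_0$ be the function with no red elements. Call a coloring *full* if it has exactly $\kappa_i$ red elements of each type $i\le p$. Under a full coloring, the red elements and the key form a feasible set of value $D(0)$. A feasible set with no red element has value at most $\beta D(0)$, where

$$\beta=1-\min_{s\text{ feasible}}\frac{\sum_{i\le p}D_i(s)}{D(0)}.$$

**Lemma 3.** Run an $\alpha$-certifying algorithm on $f_0$, where $\alpha>\beta$. Almost surely, it abstains whenever for each $i\le p$ there are a step $t_i$ and an integer $b_i\ge1$ such that, during steps $1,\dots,t_i$:

1. no element of type greater than $i$ arrives;
2. at least $kb_i$ elements of type $i$ arrive;
3. the memory is at most $b_i$.

*Proof.* There are finitely many colorings and orders. We may therefore fix coins for which the algorithm is correct on all of them.

Each element is held during an interval of steps. At least $(k-1)b_i$ elements of type $i$ have intervals that end before $t_i$, and no step lies in more than $b_i$ of these intervals. An interval graph with clique number at most $b_i$ is $b_i$-colorable. So $k-1\ge\kappa_i$ of the intervals are pairwise disjoint. Color $\kappa_i$ of the corresponding elements red. Doing this for every $i$ gives a full coloring, with function $f_1$.

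Elements of type greater than $i$ arrive after $t_i$. Hence, whenever a red element of type $i$ is held, all other held elements are blue and have type at most $i$. If a query contains this red element and has blue counts $s$, then by (T2) its value under $f_1$ is

$$D(0)-D(s)+D_i(s)/\kappa_i=D(0)-D(s+\mathbf e_i).$$

This is also its value under $f_0$. Queries with no red element agree as well.

The runs on $f_0$ and $f_1$ are therefore identical. Any returned set contains no red element, so its factor for $f_1$ is at most $\beta<\alpha$. The algorithm must abstain. ∎

### C.2 The Template

Put $\kappa_i=(p-i+1)K$ and $U=\sqrt{p(p+1)}$. Then $\sum_{i\le p}\kappa_i\le k-1$.

Let $\xi_1,\dots,\xi_p$ be independent, where $\kappa_i\xi_i$ is geometric on $\{1,2,\dots\}$ with success probability $1/\kappa_i$. Then $\mathbb E\xi_i=1$ and $\operatorname{Var}\xi_i=1-1/\kappa_i$. Define

$$Q_i(z)=\mathbb E\big[(U+\xi_i+\dots+\xi_p-z)_+^2\big],\qquad Q_{p+1}(z)=(U-z)_+^2 .$$

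Conditioning on the first trial of the geometric variable gives

$$Q_i(z+1/\kappa_i)=\frac1{\kappa_i}Q_{i+1}(z)+\Big(1-\frac1{\kappa_i}\Big)Q_i(z).$$

Let $\theta$ be independent and uniform on $[0,1]$. The function $G_i=Q_i-Q_{i+1}$ then satisfies

$$G_i(z)=\kappa_i\big(Q_i(z)-Q_i(z+1/\kappa_i)\big)=2\,\mathbb E\big(U+\xi_i+\dots+\xi_p-\theta/\kappa_i-z\big)_+ . \tag{9}$$

In particular, $G_i$ is nonnegative, nonincreasing and convex. With $z_i=\sum_{j\le i}s_j/\kappa_j$, set

$$D_i(s)=G_i(z_i)\quad(i\le p),\qquad D_{p+1}(s)=Q_{p+1}(z_p).$$

Each $D_i$ is a nonincreasing convex function of a linear form with nonnegative coefficients, so (T1) holds. If $s$ vanishes after coordinate $i$, then $\sum_{j\ge i}D_j(s)=Q_i(z_i)$. The terms with $j<i$ do not depend on $s_i$, so (9) gives (T2).

We now bound $\beta$. First,

$$D(0)=Q_1(0)\le(U+p)^2+p=2U(U+p).$$

The choice of $\kappa_i$ gives $\sum_iz_i=|s|/K$, and the definition of $K$ gives $2k\le p(p+1)(K+1)$. Dropping the positive part in (9), we obtain for $|s|\le k$

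$$\sum_{i\le p}D_i(s)\ge2pU+p(p+1)-\sum_{i\le p}\frac1{\kappa_i}-\frac{2|s|}K\ge2pU-\frac{p(p+2)}K .$$

Since $2U(U+p)\ge p(p+2)$,

$$\beta\le1-\frac p{U+p}+\frac1K=\gamma_p+\frac1K .$$

### C.3 The Random Order

Let $L=\lfloor n^{1/p}\rfloor$. Assign types so that the number $n_i$ of elements of type at least $i$ is $L^{p+1-i}$ for $2\le i\le p+1$, with $n_1=n$. The hard function is $f_0$.

We may assume $kb\le L$, since otherwise the bound is trivial. For $i\le p$, let $t_i$ be the arrival step of the $(kb)$-th element of type at least $i$. The probability that one of these first $kb$ elements has type greater than $i$ is at most $kb\,n_{i+1}/n_i\le kb/L$.

Outside an event of probability $pkb/L$, conditions 1 and 2 of Lemma 3 therefore hold for all $i$ with $b_i=b$. The algorithm then abstains or uses memory greater than $b$. This proves the probability bound.

For a sure algorithm, take $b=\lfloor L/(2pk)\rfloor$. Its memory exceeds $L/(2pk)$ with probability at least $1/2$, which also holds trivially if $b=0$. This gives the bound on the expectation. ∎

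## Appendix D. Proofs of Corollaries 1 and 2

**Proof of Corollary 1.** For the first claim, use Theorem 1 with $p$ and Theorem 2 with $p+1$. When $p=0$, the upper bound comes from storing the whole stream.

Let $\mathrm H_p$ be the $p$-th harmonic number. By (1), $N_p=2p+\sum_{q=1}^p1/N_q$. So $N_q\ge2q$, and for $p\ge1$,

$$N_p\le2p+\sqrt2-1+(\mathrm H_p-1)/2.$$

Put $M_p=p+\sqrt{p(p+1)}$. Both $M_p$ and $N_p$ are at least $2p+\sqrt2-1$, and

$$\alpha_p=\frac12+\frac1{4N_p+2},\qquad\gamma_p=\frac12+\frac1{4M_p+2}.$$

Hence $\gamma_p-\alpha_p\le2(\mathrm H_p-1)/(8p+3)^2$. For $p\ge4$, this bound is decreasing and below $0.002$. The table in Section 1.2 covers $1\le p\le3$, and $\alpha_0=\gamma_0=1$.

For $q=\lceil1/(8\epsilon)\rceil$ we have $\gamma_q<1/2+\epsilon$, so $\mu(1/2+\epsilon)\ge1/q$. For the largest $p$ with $8p+2\mathrm H_p+2<1/\epsilon$ we have $\alpha_p>1/2+\epsilon$, so $\mu(1/2+\epsilon)\le1/(p+1)$. This $p$ equals $1/(8\epsilon)-O(\log(1/\epsilon))$, which proves the last claim. ∎

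**Proof of Corollary 2.** Choose $p$, and then $k$ large enough that $\gamma_p+1/K<\alpha$. Use the template of Appendix C.2. Suppose that the expected memory on $t$ elements is at most $M(t)=o(t)$.

Start with $\eta_1=1$ and $t_0=0$. Given $\eta_i$, choose $t_i>t_{i-1}$ so large that, with $b_i=\lceil4pM(t_i)\rceil$,

$$\Pr[\mathrm{Bin}(t_i,\eta_i/2)<kb_i]\le\frac1{4p}.$$

Put $\eta_{i+1}=\min\{\eta_i/2,\,1/(4pt_i)\}$ for $i<p$, and $\eta_{p+1}=0$. Give $t_p$ elements independent types with $\Pr[\text{type}\ge i]=\eta_i$. Present them in random order, followed by the key.

For each $i$, conditions 1 and 2 of Lemma 3 each fail with probability at most $1/(4p)$. Given its elements and their types, the prefix of length $t_i$ is in random order, and the algorithm cannot distinguish it from a complete stream. By Markov's inequality, condition 3 also fails with probability at most $1/(4p)$.

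The algorithm thus abstains with probability at least $1/4$, which contradicts that it is sure. ∎

## Appendix E. Extension to Matroid Constraints

### E.1 Proof of Theorem 3(1)

Put $\epsilon=\alpha_p-\alpha$ and $m=\lceil5p^2/\epsilon\rceil$. Discard loops on arrival. We modify a clip so that it keeps enough alternatives to stay compatible with the unknown optimal elements. Branching over an independent set of candidates is an idea also used in [5].

**The clip.** Branches are now $\ell\in\{0,\dots,k\}^j$, together with a choice of one node from each earlier tree defined below. The vector $x$ of a branch is the sum of the vectors of those nodes, and $\Psi=\Psi_{p-j+1,x}$.

A *configuration* $Y$ is an array with $m$ rows and $\ell_j$ columns, whose slots are empty or contain elements. Its vector $y(Y)$ has mass $1/m$ on an element for each slot containing it. Let

$$\delta=\frac{\max_{u\in B}f(u)}{m^2k}.$$

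An element $v$ is *improving* for $(Y,\sigma)$ if writing $v$ into slot $\sigma$ increases $\Psi(y(Y))$ by more than $\delta$. Let $I(Y,\sigma)$ be the basis of the improving elements of $B$ obtained greedily in label order.

Grow a tree from the empty configuration. The children of $Y$ are obtained by writing some $u\in I(Y,\sigma)$ into some slot $\sigma$. On this tree $0\le\Psi\le k\max_{u\in B}f(u)$, so its depth is at most $m^2k^2$. If the maximum is zero, the root has no children. Each node has at most $mk^2$ children.

The clip keeps all elements of all its trees, and the first maximizer of $f(u)$ over $B$ in label order. This is at most $d=d(k,p,m)$ elements. It rejects $v$ if $v\in\operatorname{span}I(Y,\sigma)$ for every branch, node and slot for which $v$ is improving. Every element of $B$ meets this condition.

**Memory.** Removing an element that the clip does not keep changes neither $\delta$ nor any greedy basis. Hence (8) holds. With $b=\lceil d^{p/(p+1)}n^{1/(p+1)}\rceil$, the argument of Appendix B bounds the expected memory by $(p+3)b$.

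**Approximation.** Define $H$, $O_j$ and $P_j$ as in Appendix B, and take $\ell_j=|O_j|$. Before clip $j$, we maintain sets $X_1,\dots,X_m$ such that $x^{j-1}=\frac1m\sum_l\mathbf 1_{X_l}$ and each $X_l\cup P_{j-1}$ is an independent disjoint union. Initially every $X_l$ is empty.

Call a node $Y$ *admissible* if, for each row $l$, the elements of $X_l$, of $P_j$ and of row $l$ are distinct and together independent. The root is admissible. Choose an admissible node $Y$ with no admissible child, and put $y^j=y(Y)$.

Fix a row $l$. Contract $X_l\cup P_j$ and truncate the matroid to rank $\ell_j$. Then $O_j$ is a basis, and the row extends to a basis using elements of $O_j$. By [21], any two bases $B_1,B_2$ have a bijection $\phi:B_1\to B_2$ that fixes their common elements and makes every $(B_1\setminus u)\cup\phi(u)$ a basis. We thus obtain a bijection $\sigma\mapsto o_\sigma$ from the slots of the row to $O_j$ such that writing $o_\sigma$ into $\sigma$ preserves admissibility.

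No $o_\sigma$ is improving for $(Y,\sigma)$. To see this, let $Z$ consist of $X_l$, $P_j$ and the other entries of the row, so that $o_\sigma\notin\operatorname{span}Z$. If $o_\sigma$ were improving, its rejection would place it in $\operatorname{span}I(Y,\sigma)$. Some $u\in I(Y,\sigma)$ would then lie outside $\operatorname{span}Z$ and give an admissible child.

Apply Lemma 1 to every slot, sum, and divide by $m$. This gives (3) with $A=O_j$, $\lambda=\lambda_{p-j+1}$ and

$$\eta=\ell_jm\delta\le f(S^*)/m.$$

Adding row $l$ to $X_l$ maintains the invariant. Iterating Lemma 2 yields

$$\alpha_pf(S^*)\le\lambda_1\cdots\lambda_p\Big(F_H(x^J)+\frac pmf(S^*)\Big).$$

The vector $x^J+\mathbf 1_H$ is an average of indicator vectors of independent sets, and it dominates the vector $z$ of Appendix B. So $z$ lies in the independence polytope, and rounding gives $f(S)\ge F_H(x^J)$. Therefore

$$\frac{f(S)}{f(S^*)}\ge\alpha_p-\frac{2\sum_{q=1}^p(N_q-1)+p}m\ge\alpha_p-\epsilon=\alpha$$

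whenever $f(S^*)>0$. ∎

### E.2 Proof of Theorem 3(2)

Use the partition matroid with capacity $K$ for each of the types $1,\dots,p$ and capacity one for the key. Take $\kappa_i=K$. The independence oracle does not depend on the colors, and the red elements with the key are feasible. Lemma 3 and Appendix C.3 therefore apply unchanged. It remains to give a template with $\limsup_{K\to\infty}\beta\le\alpha_p$.

Let $K\xi$ be geometric on $\{1,2,\dots\}$ with success probability $1/K$. For type $i$, put $N=N_{p-i+1}$ and

$$\rho_i(z)=(N-1-z)_+^2,\qquad Q_i(z)=\mathbb E\big[(N-1+\xi-z)_+^2\big],\qquad G_i=Q_i-\rho_i .$$

As in (9), $G_i(z)=K(Q_i(z)-Q_i(z+1/K))$ is nonnegative, nonincreasing and convex. Also,

$$Q_i(0)=N^2+1-\frac1K,\qquad G_i(1)\ge2(N-1)-\frac1K,\qquad\rho_i(1)=(N-2)^2. \tag{10}$$

Define

$$\pi_i(s)=\prod_{j<i}\frac{\rho_j(s_j/K)}{Q_j(0)},\qquad D_i(s)=\pi_i(s)\frac{G_i(s_i/K)}{Q_i(0)}\quad(i\le p),\qquad D_{p+1}=\pi_{p+1}.$$

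Each $D_i$ is a product of nonnegative, nonincreasing, convex functions of separate coordinates, so (T1) holds. We have

$$D_i+\pi_{i+1}=\pi_i\,\frac{Q_i(s_i/K)}{Q_i(0)}.$$

If $s$ vanishes after coordinate $i$, backward induction shows that $\sum_{j\ge i}D_j(s)$ equals the right-hand side. This proves (T2) and $D(0)=1$.

Feasible blue counts satisfy $s\le(K,\dots,K)$, and each $D_i$ is nonincreasing. By (10), $\liminf_{K\to\infty}(1-\beta)\ge E_p$, where $E_0=0$ and

$$E_q=\frac{2(N_q-1)+(N_q-2)^2E_{q-1}}{N_q^2+1}.$$

We claim that $E_q=1-\alpha_q$. This holds for $q=0$. For the inductive step, put $N=N_q$ and use (7):

$$E_q=\frac{2(N-1)(2N+1)+(N-2)(N^2-2N-1)}{(2N+1)(N^2+1)}=\frac N{2N+1}=1-\alpha_q .$$

Hence $\beta<\alpha$ for all sufficiently large $K$. ∎
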